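# Sharp Limits on the Regularity of Quotient Scores for Learning Bayesian Network Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quotient normalized maximum likelihood criterion (qNML) is both score equivalent and regular. We ask how far its regularity extends when NML is replaced by another code. The Bayesian Dirichlet quotient score BDq has been reported to be regular, but with Jeffreys' prior it fails on a data set of five rows. We prove that BDq is regular if and only if its hyperparameter is at most $(\sqrt{17}-3)/4$, and we classify the regular scores in the whole power family that joins BDq to BDeu. However the hyperparameter depends on the table size, regularity costs asymptotically at least $0.385$ nats of extra regret per cell, and we find the exact constant. Finally, no horizon-free code with the asymptotic performance of NML gives a regular score, and any positive pseudocount makes qNML irregular.

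## 1 INTRODUCTION

Score-based learning of Bayesian networks weighs the fit of a structure against its complexity. A minimal demand on such a score is that extra parents are never rewarded when they leave the fit unchanged. Suzuki (2017) called this property *regularity* and showed that the popular BDeu score (Buntine, 1991; Heckerman et al., 1995) lacks it. Scutari (2018) examined related defects of BDeu on sparse data.

The proposed remedy is to score a variable by a quotient: the probability of its family divided by that of its parents, each coded as one categorical variable. Silander et al. (2018) used the normalized maximum likelihood (NML) code and proved that the resulting qNML score is regular. Suzuki (2017) used a Dirichlet mixture, which gives the BDq score. Suzuki and Kawahara (2017) report that quotient scores are regular, and Silander et al. state the same of BDq. Huang and Suzuki (2024) give regularity as a reason for choosing BDq with Jeffreys' prior.

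This suggests that regularity comes from the quotient form, so that qNML could be improved by substituting a more convenient code. There are good reasons to try. NML depends on the sample size, or *horizon*, so it is not a sequential predictor. It also has no room for prior counts.

We show that the choice of code is tightly constrained. BDq is regular exactly when its hyperparameter is at most
$$\alpha_*=\frac{\sqrt{17}-3}{4}=0.2807\ldots$$
This rules out all three values that Silander et al. cite from the literature: Jeffreys' $1/2$, the $1/3$ of Jääsaari et al. (2018), and the horizon-dependent value of Watanabe and Roos (2015). We also find a second family of regular scores, whose hyperparameter shrinks as the table grows. The two families attain, or approach, bounds that we prove for arbitrary hyperparameters.

Section 2 gives the definitions and the five-row example. Section 3 treats Dirichlet codes, and Section 4 gives lower bounds for wider classes of replacements for NML. Two lemmas are proved in the appendices.

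## 2 QUOTIENT SCORES

The data $D$ consist of $N$ complete rows of categorical variables. Each variable has an alphabet of at least two values, fixed before the data are seen. For a set $S$ of variables, $q_S$ is the number of possible configurations, observed or not. We read the columns $D_S$ as one sequence over $q_S$ symbols. Logarithms are natural, and $(x)_n=x(x+1)\cdots(x+n-1)$.

### 2.1 Codes and Scores

A *code* specifies, for each $q$ and $N$, a positive distribution $P_q$ on $\{1,\ldots,q\}^N$ that is invariant under renaming the symbols. If $X$ has $r$ values and its parent set $U$ has $q$ configurations, put
$$Q(X\mid U)=\frac{P_{qr}(D_{X,U})}{P_q(D_U)}. \tag{1}$$
The *quotient score* of a structure with parent sets $G_i$ is $\sum_i\log Q(X_i\mid G_i)$. It is decomposable. It is also score equivalent, because the covered arc argument (Chickering, 1995; Silander et al., 2018, Theorem 1) does not depend on the code.

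Let a sequence $x$ have symbol counts $n_1,\ldots,n_q$. The code $P_q^{NML}(x)\propto\prod_j n_j^{n_j}$ gives qNML. A sequence of hyperparameters $\alpha_q>0$ gives the *Dirichlet quotient score*, with
$$P_q(x)=\frac{\prod_j(\alpha_q)_{n_j}}{(q\alpha_q)_N}. \tag{2}$$
A constant $\alpha_q=\alpha$ yields BDq, and $\alpha_q=\alpha/q$ yields BDeu.

Let $v^j\in\mathbb N^r$ be the count vector of $X$ on the rows where $U=j$, and let $|v|$ denote the sum of the entries of $v$. For the code (2),
$$Q(X\mid U)=K_q\prod_{j=1}^q L_q(v^j),\qquad K_q=\frac{(q\alpha_q)_N}{(qr\alpha_{qr})_N},\qquad L_q(v)=\frac{\prod_k(\alpha_{qr})_{v_k}}{(\alpha_q)_{|v|}}. \tag{3}$$

### 2.2 Regularity

We use Suzuki's definition in the form for which Silander et al. prove qNML regular. Here $H_N$ is the empirical conditional entropy.

**Definition 1.** A quotient score is *regular* if, for all alphabets, all data sets and all disjoint $\{X\},U,V$,
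$$H_N(X\mid U)\le H_N(X\mid U\cup V)\quad\text{implies}\quad Q(X\mid U)\ge Q(X\mid U\cup V).$$

Conditioning cannot increase entropy, so the hypothesis says that $X$ and $V$ are empirically independent given $U$. Equivalently, for each $j$, the nonzero count vectors $v^{jl}$ of $X$ on the rows with $U=j$, $V=l$ are proportional to one another.

### 2.3 A Problem with Five Rows

For BDq we have $L_q(v)\le1$, with equality if $v$ has a single nonzero entry, and $K_q$ is nonincreasing in $q$. Hence $Q(X\mid U\cup V)\le K_q$ for every $\alpha$, and pruning by this bound is safe. It also follows that BDq behaves regularly when $H_N(X\mid U)=0$, the situation in which BDeu was seen to fail.

Positive entropy is different. In Table 1, all six variables are binary and take both of their values.

**Table 1:** Data on which BDq with Jeffreys' prior prefers a useless parent.

| $U=(U_1,U_2,U_3,U_4)$ | $X$ | $Z$ |
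|:-:|:-:|:-:|
| 0000 | 0 | 0 |
| 0000 | 0 | 1 |
| 0000 | 1 | 0 |
| 0000 | 1 | 1 |
| 1111 | 0 | 0 |

Both $H_N(X\mid U)$ and $H_N(X\mid U,Z)$ equal $\frac45\log2$. Yet with $\alpha=1/2$,
$$Q(X\mid U)=\frac3{35}\,\frac{(8)_5}{(16)_5}=\frac{99}{22610}\;<\;\frac{19}{4158}=\frac19\,\frac{(16)_5}{(32)_5}=Q(X\mid U,Z).$$

## 3 REGULAR DIRICHLET QUOTIENTS

### 3.1 BDq Is Not Regular Above $\alpha_*$

Call four rows a *block* if they share a value of $U$ found on no other row and contain all four values of a binary pair $(X,Z)$. The effect of a block is governed by
$$\kappa(\alpha)=\frac{\alpha(\alpha+2)(\alpha+3)}{(\alpha+1)^3}.$$
We have $\kappa(\alpha)>1$ exactly when $2\alpha^2+3\alpha>1$, that is, when $\alpha>\alpha_*$. The resulting violation can grow linearly with $N$, and it can determine the globally optimal network.

**Theorem 1.** *Consider BDq with $\alpha>\alpha_*$.*

*(a) For every $N$ divisible by four, there are binary data with $|U|=\log_2N+O(1)$ and $H_N(X\mid U)=H_N(X\mid U,Z)$ such that*
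$$\log Q(X\mid U,Z)-\log Q(X\mid U)\ge\tfrac N8\log\kappa(\alpha).$$

*(b) There are data on three variables for which every optimal structure is complete, although the chain $X\to Y\to Z$ has the same maximum likelihood.*

*Proof.* Put
$$g(S)=q_S^NP_{q_S}(D_S)=e^{-\Lambda(q_S)}\prod_j\frac{(\alpha)_{n_j}}{\alpha^{n_j}},\qquad \Lambda(q)=\sum_{i=0}^{N-1}\log\Big(1+\frac i{q\alpha}\Big), \tag{4}$$
where the $n_j$ are the counts in $D_S$. The function $\Lambda$ is nonincreasing, and $0\le\Lambda(q)\le N^2/(2q\alpha)$.

(a) Take $N/4$ blocks and let $q=q_U$. A block has counts $(4)$ in $D_U$, counts $(2,2)$ in $D_{X,U}$ and $D_{U,Z}$, and counts $(1,1,1,1)$ in $D_{X,U,Z}$. Therefore
$$\log\frac{Q(X\mid U,Z)}{Q(X\mid U)}=\frac N4\log\kappa-\Lambda(q)+2\Lambda(2q)-\Lambda(4q)\ge\frac N4\log\kappa-\frac{N^2}{2q\alpha}.$$
Choose for $q$ the least power of two above $\max\{N,\,4N/(\alpha\log\kappa)\}$.

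(b) Let $N=4n$. Give the binary pair $(X,Z)$ the counts $n+t,\,n-t,\,n-t,\,n+t$ on $00,01,10,11$, where $0\le t\le n/2$. By Stirling's formula, $g(X)=g(Z)=\Theta(n^{-1/2})$. Likewise, $g(X,Z)$ is $\Theta(n^{-3/2})$ at $t=0$ and exponentially large at $t=\lfloor n/2\rfloor$. Each step in $t$ multiplies it by
$$\Big(\frac{\alpha+n+t}{\alpha+n-t-1}\Big)^2\le9,$$
so some $t$ gives $g(X,Z)=\Theta(n^{-3/4})$. Fix this $t$.

Let $Y$ have $q\ge N$ values. Let it form one block and take distinct values on all other rows. Then $X$ and $Z$ are empirically independent given $Y$, so the chain fits as well as the complete graph.

Up to a common factor, the exponentiated score of a structure is $\prod_i g(\{X_i\}\cup G_i)/g(G_i)$. As $q\to\infty$, we have $g(X,Y,Z)\to1$, while $g(Y)$, $g(X,Y)$ and $g(Y,Z)$ tend to positive constants independent of $n$. The limits for all eleven equivalence classes are as follows.

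| Structure | Limit as $q\to\infty$ |
|:--|:-:|
| complete | $1$ |
| chain with $Y$ in the middle | $1/\kappa$ |
| chain with $X$ or $Z$ in the middle, or V-structure at $Y$ | $O(n^{-1/4})$ |
| V-structure at $X$ or $Z$, or at most one arc | $O(n^{-1/2})$ |

Take $n$ large, and then $q$ large. ∎

Part (a) with $N=8$ also covers the choice $\alpha=\frac12-\frac{\log2}{2\log N}$ of Watanabe and Roos, which then equals $1/3$.

### 3.2 Exactly Two Regular Families Lie Between BDq and BDeu

The hyperparameters $\alpha_q=aq^{-\gamma}$ lead from BDq at $\gamma=0$ to BDeu at $\gamma=1$. Our main theorem says which of these scores are regular.

**Theorem 2.** *Let $a>0$ and $0\le\gamma\le1$. The Dirichlet quotient score with $\alpha_q=aq^{-\gamma}$ is regular if and only if one of the following holds:*

*(i) $\gamma=0$ and $a\le\alpha_*$;*

*(ii) $\frac12\le\gamma<\log_2\frac32$ and $a\le a_\gamma:=\dfrac{3-2^{1+\gamma}}{3-2^{2-\gamma}}$.*

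In case (ii) we have $0<a_\gamma\le1$, so the pointwise largest member of that family is $\alpha_q=1/\sqrt q$.

Adding parents has two effects: it splits the rows into finer groups, and it enlarges the table. For qNML, proportional splitting leaves the likelihood term unchanged, so Silander et al. needed to control only the second effect. Here each effect needs a lemma.

**Lemma 1.** *Let $0<\beta\le\alpha$, and put $L(v)=\prod_k(\beta)_{v_k}/(\alpha)_{|v|}$ for $v\in\mathbb N^r$. Suppose that either $\beta\le\alpha_*$ or $\beta\sqrt r\le\alpha\le1/\sqrt2$. Then $L(u)L(w)\le L(u+w)$ whenever $u$ and $w$ are proportional.*

**Lemma 2.** *Assume (i) or (ii), and let $q\ge1$ and $r,m\ge2$. For any $v^1,\ldots,v^q\in\mathbb N^r$ with total count $N$,*
$$K_{qm}\prod_{j=1}^qL_{qm}(v^j)\le K_q\prod_{j=1}^qL_q(v^j).$$

The lemmas are proved in Appendices A and B.

*Proof of Theorem 2.* Assume (i) or (ii). Let $X,U,V$ satisfy the hypothesis of Definition 1, with $q=q_U$ and $m=q_V\ge2$. Lemma 1 applies to $L_{qm}$. Indeed, in case (i) we have $\alpha_{qmr}=\alpha_{qm}\le\alpha_*$, and in case (ii) we have $\alpha_{qmr}\sqrt r\le\alpha_{qm}\le1/\sqrt2$. Merge the proportional vectors $v^{jl}$ one at a time and then use Lemma 2:
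$$Q(X\mid U\cup V)=K_{qm}\prod_{j,l}L_{qm}(v^{jl})\le K_{qm}\prod_jL_{qm}(v^j)\le Q(X\mid U).$$

Conversely, suppose that the score is regular. If $\gamma=0$, Theorem 1 gives (i). If $\gamma>0$, take two identical rows, with binary $X$ and one added binary parent. Regularity gives
$$p_q\,p_{4q}\le p_{2q}^2,\qquad\text{where}\quad p_q=\frac{\alpha_q+1}{q(q\alpha_q+1)}. \tag{5}$$
With $x=\alpha_q$ and $\rho=2^{-\gamma}\in[\frac12,1)$, this reads
$$1+\frac{x(1-\rho)^2}{(x\rho+1)^2}\le1+\frac{qx(2\rho-1)^2}{(2\rho qx+1)^2},$$
or equivalently
$$(1-\rho)(2\rho aq^{1-\gamma}+1)\le\sqrt q\,(2\rho-1)(\rho aq^{-\gamma}+1).$$
Letting $q\to\infty$ forces $\gamma\ge\frac12$, and hence $3-4\rho>0$. Setting $q=1$ gives $a(3-4\rho)\le3-2/\rho$. Thus $a\le a_\gamma$, and $a>0$ requires $2^\gamma<3/2$. ∎

### 3.3 The Extremes Cannot Be Improved

Theorem 2 concerns exact power laws, and we do not claim that the gap $0<\gamma<\frac12$ survives perturbations of them. The two outer limits, however, hold for every hyperparameter sequence.

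**Theorem 3.** *If the Dirichlet quotient score with hyperparameters $(\alpha_q)$ is regular, then*

*(a) $\alpha_{2q}\ge\frac23\alpha_q$ for every even $q$;*

*(b) $\alpha_{2^k}$ converges as $k\to\infty$, and its limit is at most $\alpha_*$.*

*Neither constant can be improved.*

*Proof.* (a) Let $U$ have $q\ge1$ configurations, each occurring $n$ times. Let $X$ and $Z$ be binary variables that are constant in the data. For $q'\in\{q,2q,4q\}$, the relevant sequences have probability $((\alpha_{q'})_n)^q/(q'\alpha_{q'})_{qn}$. Since $(x)_n\sim\Gamma(n)n^x/\Gamma(x)$, its logarithm is
$$\log\frac{\Gamma(n)^q}{\Gamma(qn)}-(q'-q)\alpha_{q'}\log n+O(1)$$
as $n\to\infty$. Hence
$$\log\frac{Q(X\mid U,Z)}{Q(X\mid U)}=q(2\alpha_{2q}-3\alpha_{4q})\log n+O(1),$$
and regularity gives $3\alpha_{4q}\ge2\alpha_{2q}$.

(b) Inequality (5) holds for any regular Dirichlet quotient. For $q=2^k$ with $k\ge1$, put
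$$h_k=q^2p_q=\frac{1+1/\alpha_q}{1+1/(q\alpha_q)}\in(1,q).$$
By (5), $\log h_k$ is concave in $k$. It is also bounded below, so it is nondecreasing, and $h_k\to h\in(1,\infty]$. Solving for $\alpha_q$ gives
$$\alpha_q=\frac{1-h_k/q}{h_k-1}.$$
If $h=\infty$, then $\alpha_q\to0$. Otherwise $\alpha_q\to\alpha_\infty=1/(h-1)>0$. In that case take a single block as the data. Formula (4), with $\alpha_{q_S}$ in place of $\alpha$, shows that $Q(X\mid U,Z)/Q(X\mid U)\to\kappa(\alpha_\infty)$. Thus $\alpha_\infty\le\alpha_*$.

Sharpness follows from Theorem 2, by letting $\gamma\uparrow\log_2\frac32$ for (a) and taking $\alpha_q=\alpha_*$ for (b). ∎

BDeu keeps the equivalent sample size $q\alpha_q$ fixed. By part (a), a regular score on binary variables must multiply it by at least $4/3$ for each variable after the first.

## 4 LIMITS ON REPLACING NML

### 4.1 Removing the Horizon Has a Price

A code is *horizon-free* if its distribution for length $N$ is the marginal of its distribution for length $N+1$. Every Bayesian mixture with a fixed prior has this property.

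We compare a code with NML through its *excess regret* $E(q)$. This is the least value such that, for i.i.d. symbols from any strictly positive distribution $\theta$,
$$\limsup_{N\to\infty}\ \log\frac{P_q^{NML}(x_1,\ldots,x_N)}{P_q(x_1,\ldots,x_N)}\le E(q)\quad\text{almost surely}.$$

Let $w_\alpha$ be the symmetric Dirichlet density with parameter $\alpha$. The logarithm of the NML normalizer is $\frac{q-1}2\log\frac N{2\pi}+\log\frac{\pi^{q/2}}{\Gamma(q/2)}+o(1)$ (Rissanen, 1996; Xie and Barron, 2000). Together with Stirling's formula, this gives the standard limit for the code (2):
$$\frac{P_q^{NML}(x_1,\ldots,x_N)}{P_q(x_1,\ldots,x_N)}\longrightarrow\frac{w_{1/2}(\theta)}{w_{\alpha_q}(\theta)}\quad\text{almost surely}. \tag{6}$$

Watanabe and Roos (2015) study the loss of horizon-free codes in the worst case over all sequences. Our measure is more lenient, since Jeffreys' mixture has $E(q)=0$ for all $q$. The loss in the next theorem is therefore caused by regularity.

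**Theorem 4.** *(a) If a horizon-free code has a regular quotient score, then $E(q)>0$ for some $q\in\{16,32,64\}$.*

*(b) Let $B(\alpha)=\log\Gamma(\alpha)-\alpha\log\alpha+\alpha$ and $c_*=B(\alpha_*)-B(\frac12)\approx0.386$. Every regular Dirichlet quotient score has*
$$E(q)\ge(c_*-o(1))\,q\qquad(q=2^k\to\infty).$$
*BDq with $\alpha=\alpha_*$ is regular and attains $E(q)=(c_*+o(1))\,q$.*

*Proof.* (a) We first show that $E(q)\le0$ forces $P_q$ to be Jeffreys' mixture $J_q$. This is a version of the familiar optimality of Jeffreys' prior (Clarke and Barron, 1994).

Under $J_q$, the ratio $M_N=P_q(x_1,\ldots,x_N)/J_q(x_1,\ldots,x_N)$ is a nonnegative martingale with mean one. If $E(q)\le0$, then (6) gives $\liminf M_N\ge1$ almost surely under each positive $\theta$, and hence under $J_q$. The conditional Fatou lemma gives $M_N\ge1$ for every $N$. Since the mean is one, $M_N=1$.

The example in Table 1 uses only the codes for $q=16,32,64$. These cannot all be Jeffreys' mixtures.

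(b) By (6), $E(q)=\sup_\theta\log(w_{1/2}(\theta)/w_{\alpha_q}(\theta))$. By Theorem 3, $\alpha_q$ is bounded and $q\alpha_q\to\infty$ along powers of two. At the uniform distribution $\bar\theta$, Stirling's formula then gives
$$\log w_{\alpha_q}(\bar\theta)=\log\frac{\Gamma(q\alpha_q)\,q^{\,q(1-\alpha_q)}}{\Gamma(\alpha_q)^q}=q\log q-qB(\alpha_q)+O(\log q),$$
and likewise for $w_{1/2}$. Thus $E(q)\ge q(B(\alpha_q)-B(\frac12))-O(\log q)$. The function $B$ is decreasing, because $B'(\alpha)=\psi(\alpha)-\log\alpha<0$, where $\psi$ is the digamma function. Theorem 3(b) now gives the lower bound.

For $\alpha_q=\alpha_*$, the density ratio is proportional to $\prod_j\theta_j^{1/2-\alpha_*}$. It is largest at $\bar\theta$, so the bound is attained. ∎

### 4.2 qNML Tolerates No Pseudocounts

One may instead keep the horizon and reweight the counts. Consider the codes
$$P_q(x)=\frac{\prod_jW(n_j)}{C_W(N,q)},\qquad W(n)=n^ne^{u(n)},\qquad u(0)=0,\quad u(n)=o(n), \tag{7}$$
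where $C_W$ is the normalizer. NML is the case $u=0$. Luckiness NML (Grünwald, 2007) with a pseudocount $\eta>0$ in each cell has $W(n)=(n+\eta)^{n+\eta}/\eta^\eta$.

**Theorem 5.** *If the quotient score of (7) is regular, then $u(s+t)\ge u(s)+u(t)$ and $u(s)\le0$ for all $s,t\ge1$. In particular, the luckiness version of qNML is not regular for any $\eta>0$.*

*Proof.* For fixed $N$, we have $C_W(N,q)/q^N\to W(1)^N$ as $q\to\infty$, since the fraction of sequences with a repeated symbol vanishes.

Let $U$ have $q$ configurations and be constant in the data. Let the binary variable $X$ have counts $(s,s)$ when $Z=0$ and $(t,t)$ when $Z=1$. Put $\delta(s,t)=u(s+t)-u(s)-u(t)$. The factors $n^n$ cancel, leaving
$$\lim_{q\to\infty}\log\frac{Q(X\mid U,Z)}{Q(X\mid U)}=\delta(2s,2t)-2\delta(s,t).$$
Regularity makes this nonpositive. Iterating gives $\delta(s,t)\ge2^{-k}\delta(2^ks,2^kt)\to0$, so $u$ is superadditive. It follows that $u(s)\le u(ks)/k\to0$. With a pseudocount, however, $u(n)=\eta\log n+O(1)$ is eventually positive. ∎

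NML meets all the inequalities of Theorem 5 with equality, so qNML lies on the boundary of the regular scores of this form.

## 5 CONCLUSION

The quotient construction guarantees score equivalence, but regularity depends on the code. The regularity of qNML is lost under pseudocounts, and under any horizon-free replacement with the same asymptotic performance. Users of BDq who rely on regularity should take $\alpha\le(\sqrt{17}-3)/4$. At that value, the excess regret is asymptotically the least among all regular Dirichlet quotients. The choice $\alpha_q=1/\sqrt q$ gives another regular, score equivalent criterion in closed form. Our results concern worst-case data, and we have not compared these scores experimentally.

## Appendix A Proof of Lemma 1

### A.1 Preliminaries

Both appendices use the following fact.

**Fact.** *For $0<x\le y$, the sequence $(x)_n/(y)_n$ is log-convex and supermultiplicative.*

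Indeed, it starts at one, and its successive ratios $(x+n)/(y+n)$ are nondecreasing.

Proportional nonzero count vectors are positive integer multiples of a common vector $v\in\mathbb N^r$. Put $\ell(n)=\log L(nv)$. Since $\ell(0)=0$, it suffices to prove that $\ell$ is convex on the nonnegative integers.

Discard the zero entries of $v$, and let $d\le r$ entries remain. The Fact settles the case $d=1$. It also shows that increasing $\alpha$ adds a convex sequence to $\ell$. We may therefore assume that $d\ge2$ and that one of two cases holds:

- **Case A:** $\alpha=\beta\le\alpha_*$.
- **Case B:** $\alpha=\beta\sqrt d\le1/\sqrt2$ and $\beta>\alpha_*$.

Section A.2 proves convexity on the real interval $[1,\infty)$. Section A.3 proves the remaining inequality $\ell(2)\ge2\ell(1)$.

### A.2 Convexity for $n\ge1$

Extend $\ell$ to real $n$ by $(x)_y=\Gamma(x+y)/\Gamma(x)$. With $e_x(y)=y^2\psi'(y+x)-y$, we have
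$$n^2\ell''(n)=\sum_{k=1}^de_\beta(nv_k)-e_\alpha(n|v|). \tag{8}$$

We first claim that
$$e_\beta(y)\ge0.41-\beta\qquad(y\ge1,\ 0<\beta\le\tfrac12). \tag{9}$$
Let $f(y)=\psi'(y+\beta)-1/y-(0.41-\beta)/y^2$, and put $c=\frac12-\beta$ and $s=\beta(1-\beta)/(y+\beta)$. Since $5\beta^2-4\beta+1>0$,
$$s\le\frac{\beta(1-\beta)}{1+\beta}\le\frac15. \tag{10}$$
Using $\psi'(z)-\psi'(z+1)=z^{-2}$ and $y(y+1)/(y+\beta)=y+1-\beta-s$, we obtain
$$y^2(y+1)^2\big(f(y)-f(y+1)\big)=0.09(2y+1)-\tfrac14+3c^2-4cs+s^2\ge0.02-\frac{s^2}3>0.$$
As $f$ vanishes at infinity, it is positive. This proves (9).

Next, for $z>\frac12$,
$$\psi'(z)=\sum_{i\ge0}\frac1{(z+i)^2}<\sum_{i\ge0}\frac1{(z+i)^2-\frac14}=\frac1{z-\frac12}.$$
With $c'=\frac12-\alpha$ and $y\ge2$, this gives
$$e_\alpha(y)\le c'+\frac{c'^2}{y-c'}\le\frac{2-4\alpha}{3+2\alpha}=:\varphi(\alpha).$$
The function $\varphi$ is convex and decreasing.

If $d\ge3$, then $\beta\le1/\sqrt6<0.41$. So for every $d\ge2$, the expression (8) is at least $0.82-2\beta-\varphi(\alpha)$.

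In Case A this bound is concave in $\beta$. It is positive at $\beta=0$, and at $\beta=0.281$ it exceeds $0.258-0.246>0$.

In Case B it is at least $0.82-2\beta-\varphi(1.4\beta)$, which is also concave. This is positive at $\beta=0$, and at $\beta=\frac12$ it equals $\frac2{11}-0.18>0$.

Hence $\ell''>0$ on $[1,\infty)$ in both cases.

### A.3 The first step

Define
$$\tau_x(i)=\frac{(x+2i)(x+2i+1)}{(x+i)^2}=4+\frac{2-4x}{x+i}-\frac{x(1-x)}{(x+i)^2}.$$
Then $(x)_{2n}/(x)_n^2=\prod_{i<n}\tau_x(i)$, and $\ell(2)\ge2\ell(1)$ becomes
$$\prod_{k=1}^d\ \prod_{i=0}^{v_k-1}\tau_\beta(i)\ \ge\ \prod_{j=0}^{|v|-1}\tau_\alpha(j). \tag{11}$$
List the factors on the left in nondecreasing order of $i$, and match them in turn with $j=0,1,\ldots$. A factor with index $i$ is matched with some $j$ satisfying $i\le j\le d(i+1)-1$.

*Case A.* The inequality $\tau_\beta(0)\ge\tau_\beta(1)$ is exactly $\kappa(\beta)\le1$. For $i\ge1$, the function $\tau_\beta$ has negative derivative, because $2-4\beta>\frac12\ge2\beta(1-\beta)$. So $\tau_\beta(i)\ge\tau_\beta(j)$ for every matched pair, and (11) follows.

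*Case B, factors with $i\ge1$.* By (10),
$$\tau_\beta(i)\ge4+\frac{1.8-4\beta}{i+\beta},\qquad\text{while}\qquad\tau_\alpha(j)\le4+\frac{2-4\alpha}{j+\alpha}.$$
Since $\alpha-\beta\ge0.4\beta>0.05$, we have $1.8-4\beta\ge2-4\alpha$. If $\beta\le0.45$, the first numerator is nonnegative and $i+\beta\le j+\alpha$, so $\tau_\beta(i)\ge\tau_\alpha(j)$.

If $\beta>0.45$, then $d=2$ and $j+\alpha\le2i+1+\alpha\le3(i+\beta)$. As $\beta\le\frac12$, we also have $0<3(4\beta-1.8)\le5.6\beta-2\le4\alpha-2$. Again $\tau_\beta(i)\ge\tau_\alpha(j)$.

*Case B, factors with $i=0$.* We compare these $d$ factors together. The required inequality is
$$\Big(1+\frac{\sqrt d}\alpha\Big)^d\ge\prod_{j=0}^{d-1}\tau_\alpha(j).$$
For $d=2$ it simplifies to $(4-2\sqrt2)\,\alpha(\alpha+1)\le2$, which holds for $\alpha\le1/\sqrt2$.

For $d\ge3$ we have $\alpha>0.48$, so $\tau_\alpha(j)<4.1$ for $j\ge1$. It is then enough that
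$$\frac{\alpha+\sqrt d}{\alpha+1}\Big(1+\frac{\sqrt d}\alpha\Big)^{d-1}\ge4.1^{d-1}.$$
The left side decreases in $\alpha$, so it is at least $(1+\sqrt{2d})^d/(1+\sqrt2)$. This exceeds $16.9>4.1^2$ for $d=3$, and $88>4.1^3$ for $d=4$. For $d\ge5$, the claim follows from $1+\sqrt{2d}>4.1$. This proves (11) and the lemma. ∎

## Appendix B Proof of Lemma 2

In case (i), $L_{qm}=L_q$, and $K_{qm}\le K_q$ because $(z+i)/(rz+i)$ is nonincreasing in $z$. From now on assume case (ii).

### B.1 Matching the factors

Put $x=\alpha_q$, $\rho=r^{-\gamma}$ and $\mu=m^{-\gamma}$. Then $\rho,\mu<1$ and $r\rho,m\mu>1$. By the Fact in Section A.1,
$$\frac{L_{qm}(v)}{L_q(v)}\le\frac{(x\rho\mu)_{|v|}\,(x)_{|v|}}{(x\rho)_{|v|}\,(x\mu)_{|v|}}=\prod_{i=1}^{|v|-1}\big(1+f(i)\big),\qquad f(i)=\frac{ix(1-\rho)(1-\mu)}{(x\rho+i)(x\mu+i)}.$$
The same algebra gives
$$\frac{K_q}{K_{qm}}=\prod_{t=1}^{N-1}\big(1+F(t)\big),\qquad F(t)=\frac{tqx(r\rho-1)(m\mu-1)}{(qxr\rho+t)(qxm\mu+t)}>0.$$

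List the pairs $(j,i)$ with $1\le i<|v^j|$ in nondecreasing order of $i$, and number them $t=1,2,\ldots$. There are at most $N-1$ pairs, and the number of $(j,i)$ satisfies $i\le t\le qi$. It suffices to prove that $F(t)\ge f(i)$ on this range. Since $1/F$ is convex for $t>0$, we need only check the endpoints $t=i$ and $t=qi$.

Define
$$\Phi_r(q,b)=(r\rho-1)(b\rho q^{-\gamma}+1)-(1-\rho)(br\rho q^{1/2-\gamma}+q^{-1/2}),$$
and define $\Phi_m$ in the same way from $m$ and $\mu$. The inequalities $\Phi_r(q,a/i)\ge0$ and $\Phi_r(1,x/i)\ge0$ are equivalent, respectively, to
$$\frac{\sqrt q\,(r\rho-1)}{qxr\rho+i}\ge\frac{1-\rho}{x\rho+i}\qquad\text{and}\qquad\frac{r\rho-1}{xr\rho+i}\ge\frac{1-\rho}{x\rho+i}.$$
Multiplying each by its counterpart for $m$ gives $F(i)\ge f(i)$ and $F(qi)\ge f(i)$. It remains to show that $\Phi_r(q,b)\ge0$ for all $r\ge2$, $q\ge1$ and $0<b\le a_\gamma$.

### B.2 Reduction to $q=1$ and $r=2$

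Put $y=1-q^{1/2-\gamma}$ and $z=1-q^{-1/2}$. Both are nonnegative, and $1-q^{-\gamma}\le y+z$. Hence
$$\Phi_r(q,b)-\Phi_r(1,b)\ge b\rho\,(r+1-2r\rho)\,y+\big(1-\rho-b\rho(r\rho-1)\big)\,z.$$
The first coefficient is nonnegative because $2r\rho\le2\sqrt r\le r+1$. The second is nonnegative because $b\le1$ and $r\rho^2\le1$. So we may take $q=1$, where
$$\Phi_r(1,b)=\rho\,(r+1-2r^{1-\gamma})\,\big(A(r)-b\big),\qquad A(r)=\frac{r+1-2r^\gamma}{r+1-2r^{1-\gamma}}.$$
The factor $r+1-2r^{1-\gamma}$ is positive, and $A(2)=a_\gamma$. We finish by showing that $A$ is nondecreasing.

If $\gamma=\frac12$, then $A=1$. Otherwise write $r=e^{2u}$ and $\varepsilon=2\gamma-1\in(0,1)$. Then
$$A(r)=\frac{\cosh u-e^{\varepsilon u}}{\cosh u-e^{-\varepsilon u}}=1-\frac2{1+R(u)},\qquad R(u)=2\sinh\frac{(1-\varepsilon)u}2\cdot\frac{\sinh\frac{(1+\varepsilon)u}2}{\sinh\varepsilon u}.$$
Both factors of $R$ are positive and increasing in $u$. For the second, this holds because $(1+\varepsilon)/2>\varepsilon$ and $w\coth w$ is increasing. Therefore $A(r)\ge A(2)\ge b$, which proves the lemma. ∎
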